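# Which Group Cuts Can Be Derived by Sequential Merging?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the sequential-merge and projection operations of Dey and Richard, extended by allowing an arbitrary nonnegative weight on the inner cut. For integer variables, these operations are complete. Every rational valid inequality of a pure integer group relaxation with rational data, in any number of rows, follows from a single chain of Gomory mixed integer cuts. Each cut in the chain uses only one integer combination of the rows and the preceding cut. Every continuous minimal function of the infinite group problem is a uniform limit of such chains.

For continuous variables, the operations are not complete, even with general piecewise linear outer functions and convex combinations. An extreme two-row inequality can be approximated arbitrarily well if and only if it comes from a split or a triangle of type 1 or 2. With $m$ rows, the loss can be exponential in $m$. We also give a pure integer problem with two rows, three variables and denominator $q$ that has a facet requiring at least $\sqrt q/54$ nested merges.

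## 1 Introduction

The group approach of Gomory [1969], Gomory and Johnson [1972] and Johnson [1974] turns tableau rows into cutting planes by means of subadditive functions. Functions of one row, above all the Gomory mixed integer cut (GMIC), are easy to construct and evaluate. Functions of several rows can be much stronger, but are harder to describe.

Dey and Richard [2010] connected the two settings. Their *sequential merge* adds a cut to a new row and applies a one-dimensional function to the result. Their *projection* lets the same row be used repeatedly. They proved that these operations produce many facets, and emphasized that they improve the coefficients of continuous variables. They closed by asking for cuts of two or more rows that are difficult to derive from one-dimensional cuts.

Later work has mostly measured this difficulty by split rank. Among two-row facets with continuous variables, only those from type 1 triangles can have infinite split rank; see Cook et al. [1990] and Dey and Louveaux [2011], and Basu et al. [2012] for more rows. Split closures of rational polyhedra converge to the mixed integer hull [Del Pia and Weismantel, 2012]. In the pure integer case, polynomially many rounds suffice [Bhardwaj and Narayanan, 2026].

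These results do not determine what merging can do. A split cut may use different earlier cuts on the two sides of its disjunction, while a merge uses a single earlier cut. Bonami and Cornuéjols [2008] and Dash et al. [2010] observed that the analogous distinction for mixed integer rounding changes the first closure. To our knowledge, the reach of arbitrarily many merges has not been determined.

In this paper, we address this question for merges in which the inner cut carries a free nonnegative weight. We obtain three main results.

1. **Integer variables.** A single chain of GMICs yields any rational valid inequality of a rational pure integer group relaxation. Chains are also uniformly dense among continuous minimal functions (Theorem 9). The weight cannot be dispensed with (Example 6).
2. **Continuous variables.** We characterize the extreme two-row inequalities that merges can approximate arbitrarily well (Theorem 15). In $m$ rows, all merges together may recover only an exponentially small fraction of the optimal value (Theorem 17).
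3. **Depth.** A pure integer two-row facet can require exponentially many nested merges in the size of its data, whichever outer functions are used (Theorem 16).

The first result should be compared with the representations of Chvátal [1973] and Blair and Jeroslow [1982], which combine many earlier cuts at each step. It also differs from the density theorems of Basu et al. [2018] and Lebair and Basu [2018], whose approximating functions are fill-ins of the target rather than compositions of GMICs.

In Section 2 we define weighted merges. In Section 3 we prove completeness for integer variables. Section 4 treats continuous variables in two rows. Section 5 contains the two exponential lower bounds. We list open questions in Section 6.

## 2 Group Problems and Weighted Merges

In this section, we fix notation and establish the basic properties of the merge.

We write $I^m=\mathbb R^m/\mathbb Z^m$ and view functions on $I^m$ as periodic functions on $\mathbb R^m$. The fractional part of $t$ is $\{t\}$, and $\mathbf 1$ is the all-ones vector. Fix $r\in\mathbb R^m\setminus\mathbb Z^m$, and let $PI(r,m)$ denote the infinite group problem with right-hand side $r$. Its finite mixed integer instances are

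$$w:=\sum_j u_jx_j+\sum_j v_js_j\in r+\mathbb Z^m,\qquad x_j\in\mathbb Z_+,\quad s_j\in\mathbb R_+. \tag{1}$$

**Theorem 1 (Gomory and Johnson, 1972)** *A function $\phi:I^m\to\mathbb R_+$ is minimal for $PI(r,m)$ iff $\phi(0)=0$, $\phi$ is subadditive, and $\phi(u)+\phi(r-u)=1$ for all $u$.* □

Piecewise linear functions are always taken to be continuous. For a piecewise linear minimal $\phi$, put $\mu_\phi(v)=\lim_{\epsilon\downarrow0}\phi(\epsilon v)/\epsilon$. The *cut of $\phi$* is

$$\sum_j\phi(u_j)x_j+\sum_j\mu_\phi(v_j)s_j\ge1,$$

and it is valid for (1) [Johnson, 1974]. The GMIC with right-hand side $f\in(0,1)$ is $\xi_f(t)=\min\{\{t\}/f,\ (1-\{t\})/(1-f)\}$.

**Definition 2 (Weighted Merge)** *Let $\phi$ be piecewise linear and minimal for $PI(r,m)$. Let $\theta\in\mathbb Z^m$ and $\lambda\ge0$ satisfy $f:=\{\theta\cdot r-\lambda\}\neq0$. Let $g$ be piecewise linear and minimal for $PI(f,1)$. If $\lambda>0$, assume also that $[g](t):=t-fg(t)$ is nondecreasing. The merge with outer function $g$ and inner function $\phi$ is*

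$$\phi'(u)=\frac{\lambda\phi(u)+f\,g(\theta\cdot u-\lambda\phi(u))}{\lambda+f}. \tag{2}$$

*When $\lambda=0$, no inner function is needed, and the inner cut is understood to be $0\ge0$.* □

The sequential merge of Dey and Richard is the case where $\theta=\mathbf 1$, $\phi$ does not depend on the first row, and $\lambda$ is the sum of the right-hand sides of the other rows.

**Proposition 3** *Let $\phi'$ be given by (2), and put $\beta=\lambda+f$, so that $\beta\equiv\theta\cdot r\pmod 1$.*

1. *The function $\phi'$ is piecewise linear and minimal for $PI(r,m)$.*
2. *Its cut holds at every $(x,s)\ge0$ that has $x$ integer, satisfies the inner cut, and has $\theta\cdot(w-r)\in\mathbb Z$.*
3. *For all $v$, with equality if $g=\xi_f$,*
$$\mu_{\phi'}(v)\ge\max\left\{\frac{\theta\cdot v}{\beta},\ \frac{\lambda\mu_\phi(v)-f\,\theta\cdot v}{(1-f)\beta}\right\}. \tag{3}$$
4. *Suppose that (1) has only continuous variables. The cut of $\phi'$ holds at $s\ge0$ if $\theta\cdot w\ge\beta$. It also holds if $\theta\cdot w\le\beta-1$ and $s$ satisfies the inner cut.*

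**Proof:**

1. The case $\lambda=0$ is immediate. Otherwise, the numerator of (2) is $\theta\cdot u-[g](\theta\cdot u-\lambda\phi(u))$. This is subadditive, since $[g]$ is superadditive and nondecreasing. The arguments of $g$ at $u$ and $r-u$ add up to $f$ modulo 1, so $\phi'(u)+\phi'(r-u)=1$. The remaining properties are clear.
2. Taking limits in (2) gives
$$\beta\mu_{\phi'}(v)=\lambda\mu_\phi(v)+f\mu_g(\theta\cdot v-\lambda\mu_\phi(v)). \tag{4}$$
Let $\sigma$ be the left-hand side of the inner cut. By subadditivity of $g$, the left-hand side of the new cut, multiplied by $\beta$, is at least $\lambda\sigma+fg(\theta\cdot w-\lambda\sigma)$. This expression is nondecreasing in $\sigma$, is constant if $\lambda=0$, and equals $\beta$ at $\sigma=1$.
3. Since $g(f)=g(f-1)=1$, subadditivity gives $\mu_g(t)\ge\max\{t/f,-t/(1-f)\}$. Equality holds for $\xi_f$. Substitute in (4).
4. Sum the first, respectively the second, term of (3) with weights $s_j$. □

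**Definition 4** *A chain of length $k$ is a function obtained by $k$ successive merges whose outer functions are GMICs. The first merge has $\lambda=0$, and each later merge has the preceding result as its inner function.*

*A function has depth at most $t$ if it is a convex combination of merges, each of which has $\lambda=0$ or an inner function of depth at most $t-1$. No function has depth $0$. A function of finite depth is called derived.* □

Both classes are closed under composition with integer matrices. Hence derived functions include the projected sequential-merge inequalities of Dey and Richard. Conversely, every chain is the projection of a facet.

**Proposition 5** *Every chain has the form $\Phi(\Theta u)$, where $\Theta$ is an integer $k\times m$ matrix and $\Phi$ is a facet of $PI(\Theta r,k)$ with at most $k+1$ gradients.*

**Proof:** Discard the merges before the last one with $\lambda=0$. Let the remaining vectors $\theta_1,\dots,\theta_k$ be the rows of $\Theta$. Build $\Phi_1,\dots,\Phi_k=\Phi$ by (2), replacing $\theta_i\cdot u$ with a new coordinate $y_i$.

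Each gradient of $\Phi_i$ is either $e_i/\beta_i$ or $(\lambda_i\nabla\Phi_{i-1}-f_ie_i)/((1-f_i)\beta_i)$. Thus $\Phi$ has at most $k+1$ gradients. By induction, it vanishes only on $\mathbb Z^k$, so it does not factor through a linear map to $\mathbb R^{k-1}$. A piecewise linear minimal function with these two properties is a facet [Basu et al., 2013, Theorem 1.7]. □

The next example explains why we leave the weight free.

**Example 6** Take the seven integer columns $\frac12(1,p)$, $p\in\{0,1\}^3\setminus\{0\}$, with $r=(\frac12,0,0,0)$. Every solution uses an odd number of columns, and one column is not enough. Hence $\sum x_p\ge3$ is valid.

Consider an unweighted sequential merge of $k$ one-dimensional functions with right-hand sides $\frac12$. By induction, it equals $\frac2k\sum y_i$ on $\{0,\frac12\}^k$. On our columns, its projections are therefore averages of functions $2\{\theta\cdot u\}$ with $\theta_1$ odd. Each such function equals 1 on three or seven columns. So all these cuts hold at $x=\frac13\mathbf 1$, where $\sum x_p=\frac73$. □

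## 3 Chains of GMICs for Integer Variables

In this section, we prove that chains are complete for integer variables.

We keep the coefficients of one inequality fixed and raise its right-hand side a unit at a time. This device goes back to the convergence proof of Gomory [1963]. Galesi et al. [2015] used it to refute infeasible 0/1 systems while storing five inequalities. Here we choose the coefficients by the Chinese remainder theorem, so that each unit costs at most two merges and no other cut has to be stored.

Fix sets $U_1,\dots,U_N\subseteq\mathbb R^m$. For a positive vector $C\in\mathbb R^N$ and $D\ge0$, we say that a chain $\phi$ *proves* $(C,D)$ if $D\phi\le C_j$ on $U_j$ for every $j$. By convention, the empty chain proves $(C,0)$.

**Proposition 7** *Suppose that a chain proves $(C,D)$.*

1. *If $C$ is integer, then $(C,\lceil D\rceil)$ is proved after at most one more merge.*
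2. *Let $\alpha>0$ and $\theta\in\mathbb Z^m$. Put $f=\{\theta\cdot r-\alpha D\}$ and $\bar t_j=\sup_{u\in U_j}\{\theta\cdot u-\alpha C_j\}$. If $D\bar t_j<fC_j$ for all $j$, then one more merge proves $(C,D')$ for some $D'>D$.*

**Proof:** Suppose that $f\ne0$, and merge with $\lambda=\alpha D$. The map $y\mapsto y+f\xi_f(\theta\cdot u-y)$ is nondecreasing, and $f\xi_f(t)\le\{t\}$. Therefore

$$(\alpha D+f)\,\phi'(u)\le\alpha C_j+\bar t_j\qquad(u\in U_j). \tag{5}$$

For part 1 with $D\notin\mathbb Z$, take $\alpha=1$ and $\theta=0$. For part 2, take $D'=\min_jC_j(\alpha D+f)/(\alpha C_j+\bar t_j)$. □

**Lemma 8** *Let $u_j\in U_j$ and $c_j\ge1/B$ for all $j$, where $B\ge1$. Assume that for some $\rho>0$:*

*(a) for every $x\in\mathbb Z_+^N$ with $c\cdot x<1$, the point $\sum u_jx_j$ is at $\ell_\infty$-distance at least $\rho$ from $r+\mathbb Z^m$;*

*(b) $\|u-u_j\|_\infty\le\rho/(100B)$ for all $u\in U_j$.*

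*Let $\Pi$ be the product of distinct primes $P_1,\dots,P_N\ge100NB$, and let $Q$ be a positive integer. Then some chain $\phi$ of length at most $2Q$ satisfies $\phi\le c_j+\Pi/Q$ on $U_j$ for all $j$.*

**Proof:** Choose integers $C_j\in[Qc_j,Qc_j+\Pi)$ with

$$C_j\equiv1\pmod{P_j},\qquad C_j\equiv0\pmod{P_i}\quad(i\ne j).$$

It suffices to prove $(C,Q)$. By Proposition 7, we need only find $\alpha$ and $\theta$ as in its second part for each integer $D$ with $0\le D<Q$. Note that $D<BC_j$ for all $j$.

Let $x_j\in\{0,\dots,P_j-1\}$ be the residue of $D$ modulo $P_j$. We take $\alpha>0$ with

$$\alpha\equiv\alpha_0-\sum_jk_j/P_j\pmod1,$$

where $\alpha_0\in\mathbb R$ and $k\in\mathbb Z^N$ are chosen below. Put $t_j=\{\theta\cdot u_j-\alpha C_j\}$. Then

$$t_j\equiv\theta\cdot u_j-\alpha_0C_j+k_j/P_j\pmod 1.$$

Thus $k_j$ can place $t_j$ in any half-open subinterval of $[0,1)$ of length $1/P_j$, independently of the other indices. Moreover, $f\equiv\theta\cdot r-\alpha_0D+\sum x_jk_j/P_j$. Eliminating $k$ gives

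$$f\equiv\theta\cdot\Big(r-\sum_ju_jx_j\Big)+\alpha_0(C\cdot x-D)+\sum_jx_jt_j\pmod1. \tag{6}$$

There are three cases.

1. *Some $x_j\ge B$.* Take $\theta=0$, $\alpha_0=0$ and $k=e_j$. Then $\bar t_j=1/P_j$, the other $\bar t_i$ vanish, and $f=x_j/P_j$. The required inequalities follow from $D<BC_j\le x_jC_j$.

2. *All $x_j<B$ and $C\cdot x\ne D$.* Take $\theta=0$, $\alpha_0=1/(2(C\cdot x-D))$ and $t_j\in[0,1/P_j)$. Then $\sum x_jt_j\le1/100$, so (6) gives $f\in[0.5,0.51]$.

3. *All $x_j<B$ and $C\cdot x=D$.* Then $c\cdot x\le D/Q<1$, so $\sum x_j<B$. By (a), some coordinate $i$ of $r-\sum u_jx_j$ is at distance $d\ge\rho$ from $\mathbb Z$. Take $\theta=\lfloor1/(2d)\rfloor e_i$ and $\alpha_0=0$. The first term of (6) then lies in $[\frac14,\frac34]$ modulo 1.

   By (b), $|\theta\cdot(u-u_j)|\le\omega:=1/(200B)$ on $U_j$. Choose $t_j\in[\omega,\omega+1/P_j)$. Then $\bar t_j\le2\omega+1/P_j$ and $\sum x_jt_j\le3/200$. Hence $f\in[0.25,0.77]$.

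In the last two cases, $f\ge\frac14$ and $\bar t_j\le1/(50B)$. Therefore $D\bar t_j<C_j/50<fC_j$. □

**Theorem 9 (Chain Theorem)** *Let $m\ge1$ and $r\in\mathbb R^m\setminus\mathbb Z^m$.*

1. *Suppose that (1) has $N$ integer variables with rational columns and no continuous variables. Let $c\cdot x\ge1$ be valid, where $Kc\in\mathbb Z_+^N$ for a positive integer $K$. Then a chain $\phi$ of length $(2NK)^{O(N)}$ satisfies $\phi(u_j)\le c_j$ for all $j$.*
2. *Let $G\subset I^m$ be a finite subgroup containing $r$. Every rational-valued minimal function on $G$ is the restriction of a chain. This includes every nontrivial facet of the master group polyhedron.*
3. *Every continuous minimal function for $PI(r,m)$ is a uniform limit of chains.*

**Proof:**

1. Suppose first that $c>0$. Apply Lemma 8 with $U_j=\{u_j\}$, $B=K$ and $Q=2K^2\Pi$. Condition (a) holds because only finitely many $x$ have $c\cdot x<1$, and none is feasible. We obtain $\phi(u_j)\le(1+\frac1{2K})c_j$. Thus $\phi$ proves $(Kc,D)$ with $K-1<D<K$, and one more merge proves $(Kc,K)$. The primes can be chosen of size $(2NK)^{O(1)}$, which gives the length bound. Rationality of the columns was not used here.

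   In general, the columns with $c_j=0$ generate a finite subgroup $H$ of $I^m$. Every element of $H$ is a nonnegative integer combination of them. Choose an integer matrix $M$ whose kernel on $I^m$ is $H$. The inequality remains valid for the columns $Mu_j$ with $c_j>0$ and the right-hand side $Mr$, which is not integer. Take a chain for this instance and compose it with $M$. The result vanishes on $H$.

2. Let $\pi$ be the given function. Part 1 yields a chain with $\phi\le\pi$ on $G$. Both functions satisfy the symmetry condition of Theorem 1, so they agree on $G$.

3. Let $\pi$ be continuous and minimal, and let $0<\epsilon<1$. Choose $\rho>0$ such that $\pi(u)\le\epsilon$ whenever $\|u\|_\infty\le\rho$. Then $\pi\ge1-\epsilon$ within distance $\rho$ of $r+\mathbb Z^m$.

   Put $B=1/\epsilon$. Cover $[0,1]^m$ by finitely many sets $U_j\ni u_j$ satisfying (b), and let $c_j=\pi(u_j)+\epsilon$. If $c\cdot x<1$, subadditivity gives $\pi(\sum u_jx_j)<1-\epsilon$, so (a) holds. For large $Q$, Lemma 8 yields $\phi\le\pi(u_j)+2\epsilon\le\pi+3\epsilon$ on $U_j$. By symmetry, $|\phi-\pi|\le3\epsilon$ everywhere. □

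The proof also shows that a Chvátal–Gomory derivation never needs to remember more than one cut.

**Corollary 10** *Let $P$ be a nonempty rational polytope in $\mathbb R^n$. For every rational inequality valid for $P\cap\mathbb Z^n$, there is a sequence $H_0=\mathbb R^n,H_1,\dots,H_k$ such that each $H_i$, $i\geq1$, is a Chvátal–Gomory cut for $P\cap H_{i-1}$, and the inequality holds on $P\cap H_k$.*

**Proof:** Write $P=\{y:Ay\le b\}$ with integer data and $N$ rows, and put $x=b-Ay$. The rows of $A$ positively span $\mathbb R^n$. Hence the inequality can be written as $c\cdot x\ge\delta$ with $c>0$ rational. The case $\delta\le0$ is trivial, so assume that $\delta=1$.

Embed the finitely generated group $\mathbb Z^N/A\mathbb Z^n$ in some $I^m$. Let $u_j$ and $r$ be the images of $e_j$ and $b$. The solutions of (1) are then the slack vectors of the integer points of $P$.

Follow the proof of Theorem 9(1) for $c>0$. To each use of (5), associate the inequality

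$$\sum_j(\alpha C_j+\bar t_j)x_j-(\alpha D+f)\ge0.$$

Its left-hand side is integer for all $y\in\mathbb Z^n$ and exceeds $-1$ on $P\cap\{C\cdot x\ge D\}$. It is therefore a Chvátal–Gomory cut. Together with $x\ge0$, it implies the inequality from which the next step starts. □

## 4 Continuous Variables in Two-Dimensional Group Problems

Uniform convergence says nothing about slopes at the origin, so Theorem 9 does not control the coefficients of continuous variables. In this section, we determine when these can be approximated for $m=2$.

Put $\Gamma=r+\mathbb Z^2$. An affine function is *integral* if it takes integer values on $\Gamma$. Such a function has the form $\ell(w)=\theta\cdot w-\beta$ with $\theta\in\mathbb Z^2$ and $\beta\equiv\theta\cdot r\pmod1$.

Let $L$ be a maximal convex set with no point of $\Gamma$ in its interior, and assume that $0\in\operatorname{int}L$. Its gauge $\psi$ gives the valid inequality $\sum\psi(v_j)s_j\ge1$. We call $\psi$ *extreme* if it is not the average of two distinct gauges that are at least 1 on $\Gamma$.

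We use the following classification; see Lovász [1989] and Dey and Wolsey [2010]. Every edge of $L$ has a point of $\Gamma$ in its relative interior, and exactly one of the following holds.

- **(A)** $L$ is a split, or a triangle of type 1 or 2. For such a triangle, there are affine coordinates $(z_1,z_2)$ in which $\Gamma=\mathbb Z^2$, one edge contains $(0,-1)$ and $(1,-1)$, and the other two edges contain $(0,0)$ and $(1,0)$, respectively, in their relative interiors.
- **(B)** Every edge contains exactly one point of $\Gamma$. Then $L$ is a triangle of type 3, or a quadrilateral whose four points of $\Gamma$ form a parallelogram.

All these gauges are extreme, apart from those of certain special quadrilaterals [Cornuéjols and Margot, 2009].

We begin with case (A). Call an affine function $h$ *reachable* if $\psi-h\ge\kappa(\mu_\phi-1)$ on $\mathbb R^2$ for some chain $\phi$ and some $\kappa\ge0$. The constant 0 is reachable. If a constant $\delta>0$ is reachable, then homogeneity gives $\mu_\phi\le\psi/\delta$.

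**Proposition 11** *Let $h$ be reachable, $h'$ affine and $\ell$ integral. Suppose that for some $a,b,d\ge0$,*

$$\psi-h'\ge d\,\ell\qquad\text{and}\qquad\psi-h'\ge a(\psi-h)-b(\ell+1)\qquad\text{on }\mathbb R^2.$$

*Then $h'$ is reachable.*

**Proof:** Write $\psi-h'=\psi'-\delta'$ with $\psi'$ positively homogeneous, and write $\ell=\theta\cdot w-\beta$. Comparing homogeneous parts and values at the origin gives

$$\psi'\ge d\,\theta\cdot w,\qquad\delta'\le d\beta,\qquad\psi'\ge a\kappa\mu_\phi-b\,\theta\cdot w,\qquad\delta'\le a\kappa+b(1-\beta).$$

In particular $\psi'\ge0$, which settles the case $\delta'\le0$. Otherwise, scale these relations so that $\delta'=1$. Then $\beta>0$ and $\psi'\ge\theta\cdot w/\beta$.

If $b=0$, then $\psi'\ge\mu_\phi$ and we are done. If $1+b(\beta-1)<0$, decrease $b$ to $1/(1-\beta)$. The inequality $\psi'\ge-b\,\theta\cdot w$ persists because $\psi'\ge0$. We may therefore assume that $b>0$, that $1+b(\beta-1)\ge0$, and that

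$$\psi'\ge\max\{\theta\cdot w/\beta,\ (1+b(\beta-1))\mu_\phi-b\,\theta\cdot w\}.$$

The right-hand side is (3) for the GMIC merge with $f=b\beta/(1+b\beta)$ and $\lambda=\beta-f\ge0$. □

**Proposition 12** *In case (A), for every $\epsilon>0$ there is a chain $\phi$ with $\mu_\phi\le(1+\epsilon)\psi$.*

**Proof:** For a split, one GMIC suffices. For a triangle, $\psi=\max\{G_1,G_2,G_3\}$, where

$$G_1=1-A_1z_1+B_1z_2,\qquad G_2=1+A_2(z_1-1)+B_2z_2,\qquad G_3=1-A_3(z_2+1).$$

Here $A_i>0$ and $B_i\ge0$. By reflection, we may assume that $B_1\le B_2$.

Let a constant $\delta\in[0,1)$ be reachable. We first find $\tau\in(0,1]$ such that $h'=\delta'+\tau B_2z_2$ is reachable, where $\delta'=\delta+\tau(1-\delta)$. We apply Proposition 11 with $\ell=-z_1$.

1. If $B_1>0$, take $\tau=B_1/B_2$. From $\psi\ge G_1$ we get $\psi-h'\ge A_1\ell$. From $\psi\ge G_2$ we get $\psi-h'\ge(1-\tau)(\psi-\delta)-\tau A_2(\ell+1)$.
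2. If $B_1=0$, put $\eta=\min\{1-\delta,A_1\}$ and $h''=\delta+\eta(1-z_1)$. Then $\psi-h''\ge(A_1-\eta)\ell$ and $\psi-h''=(\psi-\delta)-\eta(\ell+1)$, so $h''$ is reachable. Take $\tau=\eta/(\eta+A_2)$. Then $h'=\tau G_2+(1-\tau)h''$, which is reachable because $\psi\ge G_2$.

Now take $\ell=-z_2-1$. We have $\psi-\delta'\ge A_3\ell$ and $\psi-\delta'=(\psi-h')-\tau B_2(\ell+1)$. Hence $\delta'$ is reachable.

The number $\tau$ stays bounded away from 0 while $\delta$ stays bounded away from 1. Iterating from $\delta=0$ therefore gives reachable constants that tend to 1. □

We turn to case (B). Let $v_1,\dots,v_n$ be the vertices of $L$ in cyclic order, with $n\in\{3,4\}$, and put $w(s)=\sum v_js_j$. Let $p_i$ be the point of $\Gamma$ on the edge $[v_i,v_{i+1}]$. Let $s^i\in\mathbb R^n_+$ express $p_i$ as a convex combination of these two vertices.

Call a set $S\subset\mathbb R^n_+$ *stable* if it has the following property. Whenever $c\cdot s\ge\delta$ holds on $S$ and $\theta\in\mathbb Z^2$, every linear inequality valid for

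$$\{s\ge0:\ c\cdot s\ge\delta,\ \theta\cdot(w(s)-r)\in\mathbb Z\} \tag{7}$$

holds on $S$. By Proposition 3(2) and induction on depth, the cut of every derived function holds on a stable set. Arguments that follow points surviving successive cuts are standard in rank lower bounds; see Chvátal et al. [1989].

**Proposition 13** *In case (B), if $\psi$ is extreme, there is $s^*\ge0$ with $\sum s_j^*<1$ such that $S=\{s^1,\dots,s^n,s^*\}$ is stable.*

**Proof:** We first show that the $s^i$ are linearly independent. Suppose that $\zeta\neq0$ is orthogonal to all of them. For small $\epsilon$, the polygons with vertices $v_j/(1\pm\epsilon\zeta_j)$ are convex, have the $p_i$ on their boundaries, and contain no other point of $\Gamma$. Their gauges average to $\psi$, a contradiction.

Let $\bar p\in\operatorname{int}L$ be the average of the $p_i$. We claim that

$$\text{no integral }\ell\text{ has }-1<\ell(\bar p)<0\text{ and }\ell\le0\text{ on }L. \tag{8}$$

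Such an $\ell$ would vanish at some $p_i$, say $p_1$, and hence on its edge. It would be at most $-1$ at the other $p_i$. For a quadrilateral, this gives $\ell(\bar p)=\frac12(\ell(p_2)+\ell(p_4))\le-1$, a contradiction.

For a triangle, we must have $\ell(p_2)=\ell(p_3)=-1$. Let $G_i\le1$ be the inequality of the edge through $p_i$. The point $p_1+p_2-p_3\in\Gamma$ has $G_1=1$ and $G_3<1$, and it lies outside $L$. Hence it has $G_2>1$, which means that $G_2(p_1)>G_2(p_3)$. Symmetrically, $G_3(p_1)>G_3(p_2)$. Then $p_2+p_3-p_1\in\Gamma$ lies in the interior of $L$. This contradiction proves (8).

Choose $d\ge0$ with $w(d)=0$ and $\sum d_j=1$. For small $\epsilon>0$, put

$$s^*=\frac1n\sum_is^i-\epsilon d=\sum_i\kappa_is^i.$$

Then $\kappa_i\ge1/(2n)$, $\sum\kappa_i=1-\epsilon$ and $w(s^*)=\bar p$.

Suppose that $S$ is not stable. The $s^i$ belong to (7), so some inequality $c'\cdot s\ge\delta'$ valid for (7) is violated by $s^*$. In particular, there is an integral $\ell$ with linear part $\theta$ and $-1<\ell(\bar p)<0$.

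The inequality holds at all $s\ge0$ with $c\cdot s\ge\delta$ and $\ell(w(s))\ge0$. Otherwise, a segment from $s^*$ would meet (7) in a violating point. The same is true on the side $\ell\le-1$. Each side contains some $s^i$. By linear programming duality, there are $a_1,a_2\ge0$ such that, for $s\ge0$,

$$c'\cdot s-\delta'\ge\begin{cases}a_1(c\cdot s-\delta)&\text{if }\ell(w(s))\ge0,\\ a_2(c\cdot s-\delta)&\text{if }\ell(w(s))\le-1.\end{cases}$$

Replacing $\ell$ by $-1-\ell$ if necessary, assume that $a_1\le a_2$. Put $(\tilde c,\tilde\delta)=(c',\delta')-a_1(c,\delta)$. The inequality $\tilde c\cdot s\ge\tilde\delta$ holds at every $s^i$ and fails at $s^*$. Thus $\tilde\delta>\tilde c\cdot s^*\ge(1-\epsilon)\tilde\delta$, and we can scale so that $\tilde\delta=1$. We obtain

$$\tilde c\cdot s^*<1,\qquad\tilde c\cdot s^i\ge1\ \text{ for all }i,\qquad\tilde c\cdot s\ge1\ \text{ whenever }s\ge0\text{ and }\ell(w(s))\ge0. \tag{9}$$

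The first two relations give $1\le\tilde c\cdot s^i\le1+2n\epsilon$. By linear independence, $\tilde c_j\le1+M\epsilon$ for a constant $M>0$ depending only on $L$. The third relation then shows that $\ell<0$ on $(1-M\epsilon)L$.

Fix $\rho<1$ with $\bar p\in\operatorname{int}(\rho L)$. Only finitely many integral functions are negative on $\rho L$ and exceed $-1$ at $\bar p$. By (8), each of them is positive somewhere on $L$, and hence somewhere on $(1-M\epsilon)L$ once $\epsilon$ is small. For such $\epsilon$ we have a contradiction. □

**Example 14** Let $v_1=(1,0)$, $v_2=(0,1)$, $v_3=(-1,-1)$ and $r=(\frac23,\frac13)$. Subtracting the smallest coordinate of a solution from all three coordinates shows that $s_1+s_2+s_3\ge1$ is valid. It is tight at

$$s^1=(\tfrac23,\tfrac13,0),\qquad s^2=(0,\tfrac23,\tfrac13),\qquad s^3=(\tfrac13,0,\tfrac23).$$

Here $\bar p=0$, and we can take $s^*=\frac8{27}\mathbf 1$.

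Indeed, suppose that (9) holds. Then $\ell(0)\in\{-\frac13,-\frac23\}$, so the linear part of $\ell$ is nonzero. Its values at the $v_j$ are integers with sum zero, so one of them is at least 1. Testing $s=\frac23e_j$ gives $\tilde c_j\ge\frac32$. The relations $\tilde c\cdot s^i\ge1$ are cyclically symmetric, so we may assume that $j=1$. Then

$$\textstyle\sum_j\tilde c_j=\frac12(2\tilde c_2+\tilde c_3)+\frac14(2\tilde c_3+\tilde c_1)+\frac34\tilde c_1\ge\frac{27}8,$$

contradicting $\tilde c\cdot s^*<1$. Hence all derived cuts together cannot raise the bound on $s_1+s_2+s_3$ above $\frac89$. □

**Theorem 15 (Two-Row Theorem)** *Let $\psi$ be the gauge of a set $L$ as above, and assume that $\psi$ is extreme. The following are equivalent.*

1. *$L$ is a split or a triangle of type 1 or 2.*
2. *For every $\epsilon>0$, some chain $\phi$ has $\mu_\phi\le(1+\epsilon)\psi$.*
3. *For every $\epsilon>0$, some derived function $\phi$ has $\mu_\phi\le(1+\epsilon)\psi$.*

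**Proof:** Proposition 12 shows that 1 implies 2, and 2 clearly implies 3. If 1 fails, Proposition 13 gives $\sum\mu_\phi(v_j)s_j^*\ge1>\sum\psi(v_j)s_j^*$ for every derived $\phi$. Thus 3 fails. □

This classification is quite different from the one by split rank. Type 1 triangles have infinite split rank but are limits of chains. Type 3 triangles and extreme quadrilaterals have finite split rank on rational instances, but are not limits of merges. The sets in condition 1 are exactly those for which Dey and Wolsey [2010] found the minimal lifting to be unique.

## 5 Group Cuts That Are Difficult to Derive

In this section, we prove two exponential lower bounds. The first replaces the continuous variables of Example 14 by integer variables on a fine grid. Theorem 9 then applies, but the obstruction can only be removed slowly.

**Theorem 16** *Let $q$ be a positive multiple of 3, and consider*

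$$\frac{x_1-x_3}q\equiv\frac23,\qquad\frac{x_2-x_3}q\equiv\frac13\pmod1,\qquad x\in\mathbb Z^3_+.$$

*The facet-defining inequality $x_1+x_2+x_3\ge q$ follows from a chain of length $q^{O(1)}$. For $t<\sqrt q/54$, it does not follow from the cuts of all functions of depth at most $t$.*

**Proof:** The inequality is valid by Example 14 and is tight at the three solutions $qs^i$. The upper bound is Theorem 9(1).

Let $S$ be the stable set of Example 14. We show by induction that every cut of depth at most $t$ holds on $qS+2t\sqrt q\,\mathbf 1$. It suffices to consider a single merge, with vector $\theta$, whose inner cut holds on $qS+2(t-1)\sqrt q\,\mathbf 1$.

The lattice $\Lambda=\{W\in\mathbb Z^2:\theta\cdot W\equiv0\pmod q\}$ has determinant at most $q$. By Minkowski's theorem, it has a primitive vector $b$ with $\|b\|_\infty\le\sqrt q$. Choose a linear function that vanishes at $b$ and maps $\Lambda$ onto $\mathbb Z$. Since $q\mathbb Z^2\subseteq\Lambda$, it has the form $W\mapsto\theta'\cdot W/q$ with $\theta'\in\mathbb Z^2$.

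Let $s\ge0$ satisfy $\theta'\cdot(w(s)-r)\in\mathbb Z$, and suppose that $y=qs+2(t-1)\sqrt q\,\mathbf 1$ satisfies the inner cut. Since $w(\mathbf 1)=0$, we have $w(y)\in qr+\Lambda+\mathbb Rb$. Hence some $W\in qr+\Lambda\subseteq\mathbb Z^2$ has $\|W-w(y)\|_\infty\le\sqrt q/2$. Put

$$k=\lceil y_3+\sqrt q/2\rceil,\qquad X=(W_1+k,\ W_2+k,\ k).$$

Then $y\le X\le y+2\sqrt q\,\mathbf 1$ and $\theta\cdot(w(X)/q-r)\in\mathbb Z$.

All cut coefficients are nonnegative. Thus $X$ satisfies the inner cut, and by Proposition 3(2) it satisfies the merged cut. So does the larger point $qs+2t\sqrt q\,\mathbf 1$. As an inequality in $s$, this conclusion is valid for a set of the form (7), with $\theta'$ in place of $\theta$. By stability, it holds on $S$. This completes the induction.

The point $qs^*+2t\sqrt q\,\mathbf 1$ has coordinate sum $\frac89q+6t\sqrt q$, which is less than $q$ when $t<\sqrt q/54$. □

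The second bound shows that the loss of Example 14 can grow exponentially with the number of rows. It rests on Proposition 3(4): a merge makes no use of the inner cut on one side of its disjunction.

**Theorem 17** *There is a constant $\gamma>0$ with the following property. For every sufficiently large $m$, there is an instance of (1) with $m$ rows, real data and only continuous variables, together with costs $c>0$, such that $c\cdot s\ge1$ is valid, but some $s\ge0$ with $c\cdot s\le2^{-\gamma m}$ satisfies the cuts of all derived functions.*

**Proof:** Let $n=m-1$, and let $|\cdot|$ be the Euclidean norm. The ball of volume 1 in $\mathbb R^n$ has radius at least $\sqrt{n/18}$. By the Minkowski–Hlawka theorem [Cassels, 1959], some lattice of determinant 1 has no nonzero point in this ball. By comparison of volumes, its dual has covering radius at least $\sqrt{n/18}$.

After scaling, we obtain a lattice $\Lambda$ with covering radius $R\ge n/18$ whose nonzero dual vectors have norm at least 1. Let $\Gamma$ be a translate of $\Lambda$ at distance $R$ from the origin.

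Put $T=\lfloor n/20736\rfloor\geq1$ and $\eta=2^{-T}$. We impose the constraint

$$w\in(\eta+\mathbb Z)\times\Gamma.$$

A linear change of coordinates puts this in the form (1). The vectors $\theta$ then correspond to pairs $(\theta_0,\theta')$ with $\theta_0\in\mathbb Z$ and $\theta'$ in the dual of $\Lambda$. There are two blocks of columns:

- $(\eta,p)$ for $p\in\{-2T,\dots,2T\}^n$, with cost $\eta+F(p)$, where $F(p)=\max\{0,2|p|/R-1\}$;
- $(0,\pm e_i)$ for $1\le i\le n$, with cost $2/R$.

*Validity.* In a solution, the first block has total weight either 1 or more than $1/\eta$. In the second case, the cost exceeds 1. In the first case, let $p$ and $y$ be the contributions of the two blocks to the last $n$ coordinates. Then $|p|+|y|\ge R$. By convexity of $F$, the cost is at least $2|p|/R-1+2|y|/R\ge1$.

*Surviving points.* Let $d_1,d_2,\dots$ be independent and uniform on $\{-2,2\}^n$. For $0\le k\le T$, let $S_k$ consist of the points $s$ with the following two properties:

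- the first block is the probability distribution of $Z+d_1+\dots+d_k$, for some random integer vector $Z$ that is independent of the $d_i$ and has $\|Z\|_\infty\le2(T-k)$;
- every entry of the second block equals $2^{-k}R$.

We prove by induction on depth that every derived cut holds on all the sets $S_k$. Each point of $S_0$ dominates a solution, since every point of $\mathbb R^n$ is within distance $R$ of $\Gamma$. So consider a merge whose inner cut holds on all these sets, and let $s\in S_k$ with $k\ge1$.

Put $\ell(s)=\theta\cdot w(s)-\beta$. If $\ell(s)\ge0$ or $\ell(s)\le-1$, Proposition 3(4) applies directly. Otherwise $\theta'\ne0$, because $\ell(s)$ is an integer when $\theta'=0$. Khintchine's inequality gives

$$\mathbb E|\theta'\cdot d_k|\ge2|\theta'|/\sqrt3\ge1.$$

Partition $\{-2,2\}^n$ into $A$ and $-A$ so that $\theta'\cdot d\ge0$ on $A$. Define two points:

- $s^+$ is obtained by conditioning on $d_k\in A$ and setting the second block to zero;
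- $s^-$ is obtained by conditioning on $d_k\in-A$ and doubling the second block.

Then $s=\frac12(s^++s^-)$, $s^-\in S_{k-1}$, and $\ell(s^\pm)=\ell(s)\pm\mathbb E|\theta'\cdot d_k|$. Hence $\ell(s^+)\ge0$ and $\ell(s^-)\le-1$, and $s^-$ satisfies the inner cut. By Proposition 3(4), both points satisfy the merged cut, and so does $s$.

*Cost.* Put $Y=d_1+\dots+d_T$. The unique point of $S_T$ has cost

$$\eta+\mathbb EF(Y)+4n2^{-T}.$$

Each coordinate satisfies $\mathbb Ee^{tY_i}\le e^{2Tt^2}$. Averaging over a centered Gaussian $t$ of variance $1/(8T)$ gives $\mathbb Ee^{Y_i^2/(16T)}\le\sqrt2$.

Let $J=R^2/(64T)$, so that $J\ge n$. Since $x-1\le e^{J(x^2-1)}$ for $x\ge0$, we have $F(Y)\le e^{|Y|^2/(16T)-J}$. Therefore $\mathbb EF(Y)\le2^{n/2}e^{-n}\le2^{-T}$. The total cost is at most $4m2^{-T}$, which proves the theorem. □

## 6 Conclusion

We have shown that the power of the weighted sequential merge depends on the type of variable. On integer variables, a chain of GMICs reproduces every nontrivial facet of a finite master group polyhedron and approximates every continuous minimal function. It may have to be exponentially long, already for two rows and three variables. On continuous variables, merges cannot approach type 3 triangles or extreme quadrilaterals, and their loss can be exponential in the number of rows. These results give explicit answers, for derivations by merging, to the question of Dey and Richard.

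Three questions remain open. First, the length bound of Theorem 9 is exponential in the number of columns, and we do not know whether chains of length polynomial in $|G|$ suffice for master polyhedra. Second, we have no upper bound to match Theorem 17. Third, it would be interesting to know whether the agreement between Theorem 15 and unique lifting has a counterpart in more than two rows.
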